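\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\map}[1]{\mathcal{#1}}

\begin{document}

\title{Bit flips and phase flips in a superposition of causal orders: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two noisy channels can transmit quantum information better when their order is controlled by a qubit. Salek, Ebler, and Chiribella found this effect for a bit flip of probability $p$ and a phase flip of probability $q$, applied in a uniform superposition of the two orders. Here we give a short, elementary proof of their result. One operator identity shows that a qubit arrives intact, and heralded, with probability $pq$. For $p=q$, it also gives the rate $1+H_2(p^2)-2H_2(p)$, with $H_2$ the binary entropy, which exceeds the capacity of either channel exactly when $(\sqrt5-1)/2<p<1$. We then prove that the single-use coherent information for $p=q$ is the larger of this rate and zero. The optimization over inputs, not carried out in the original work, reduces to the fact that one function changes sign at most once.
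\end{abstract}

\maketitle

{\em Introduction.} A communication line is normally no better than its worst segment. In quantum Shannon theory this is the bottleneck inequality: channels used one after another cannot carry more qubits than any one of them carries alone.

The inequality presupposes a definite order. In the quantum SWITCH \cite{switch}, the order of two channels is instead controlled by a qubit, which may be in a superposition. This arrangement distinguishes commuting from anticommuting operations \cite{discrimination}, and lets classical messages cross two completely depolarizing channels \cite{ebler}.

Salek, Ebler, and Chiribella \cite{sec} showed that the SWITCH also helps with quantum messages. For a bit flip and a phase flip they obtained heralded noiseless transmission and, at equal flip probabilities, a formula for the coherent information that violates the bottleneck inequality. Later works found perfect transmission with other Pauli channels \cite{perfect}, considered unequal probabilities \cite{caleffi}, and obtained related advantages from coherent control without indefinite order \cite{abbott,guerin}.

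The derivation in Ref.~\cite{sec} computes four blocks of the output state and reads the range of the advantage from a plot. For its one difficult step, the optimization over inputs, it refers to the calculus used for the dephrasure channel in Ref.~\cite[Appendix D]{lls}. There, all the relevant matrices split into blocks of size at most two, whereas here one meets the eigenvalues of a $3\times3$ matrix. Pauli symmetry does not settle the matter: the dephrasure channel has that symmetry, and its optimal input can be neither pure nor maximally mixed \cite{lls}. Ref.~\cite{wu} asserts optimality of the maximally mixed input for switched copies of a Pauli channel by appeal to the hashing bound, and Ref.~\cite{kf} treats the depolarizing channel, below a noise threshold, with power series and numerical estimates. We know of no written proof for the channel of Ref.~\cite{sec}.

In this Letter we prove all three claims. Heralded transmission and the violation of the bottleneck inequality take a few lines each, and the threshold comes out in closed form. The optimization treats all directions of the Bloch ball at once, with no cubic equation, no search for stationary points, and no computer evaluation. It uses two known ideas: the expression of entropy as an integral of a log-determinant, which we take from Fannes \cite{fannes} (see Ref.~\cite{frenkel} for a related representation), and the classical single-crossing comparison of integrals \cite{karlin}. Both are proved below in the form needed.

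{\em Preliminaries.} Let $\map E$ and $\map F$ be channels with Kraus operators $\{E_i\}$ and $\{F_j\}$. With the order qubit prepared in $\ket+$ and delivered to the receiver, the SWITCH produces the channel
\begin{align*}
\map S(\rho)&=\sum_{i,j}W_{ij}\,(\rho\otimes\proj+)\,W_{ij}^\dagger\,,\\
W_{ij}&=E_iF_j\otimes\proj0+F_jE_i\otimes\proj1\,,
\end{align*}
where $\ket\pm=(\ket0\pm\ket1)/\sqrt2$. Throughout, $\map E$ is the bit flip and $\map F$ the phase flip:
\[
E_i=\sqrt{p_i}\,X^i,\qquad F_j=\sqrt{q_j}\,Z^j,\qquad i,j\in\{0,1\},
\]
with $(p_0,p_1)=(1-p,p)$ and $(q_0,q_1)=(1-q,q)$.

We write $H$ for the von Neumann entropy and $H_2$ for the binary entropy, both in bits. For a channel $\map N$ with Kraus operators $\{K_k\}$ and an input $\rho$ with purification $\ket\phi$, let
\[
I_c(\rho)=H\big(\map N(\rho)\big)-H\big((\map I\otimes\map N)(\proj\phi)\big).
\]
The coherent information of the channel is $Q^{(1)}(\map N)=\max_\rho I_c(\rho)$. If $\rho$ is pure, then $\ket\phi$ is a product state and $I_c(\rho)=0$. For every $\rho$, the second entropy equals that of the Gram matrix of the vectors $(I\otimes K_k)\ket\phi$, whose entries are $\Tr[\rho K_k^\dagger K_l]$ \cite{schumacher}.

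Three standard facts about the quantum capacity $Q$ serve only to translate entropies into communication rates. First, $Q\ge Q^{(1)}$ for every channel \cite{lsd}. Second, $Q(\map E)=1-H_2(p)$ and $Q(\map F)=1-H_2(q)$ \cite{ds,wilde}. Third, the capacity of a composition of channels is at most that of each factor \cite{wilde}.

The result of Ref.~\cite{sec} can now be stated.

\begin{theorem}\label{main}
(i) For all $p,q\in[0,1]$, measuring the order qubit in the basis $\{\ket+,\ket-\}$ gives $\ket-$ with probability $pq$. On this outcome the receiver can recover the input exactly.

(ii) For $p=q\in[0,1]$,
\[
Q^{(1)}(\map S)=\max\{0,\;1+H_2(p^2)-2H_2(p)\}.
\]

(iii) For $p=q$, one has $Q^{(1)}(\map S)>Q(\map E)=Q(\map F)$ if and only if $(\sqrt5-1)/2<p<1$.
\end{theorem}

Ref.~\cite{sec} reports the range in (iii) as $p\ge0.62$. The endpoint $p=1$ has to be left out, since all three channels are then noiseless.

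{\em Heralded transmission without noise.} Since $Z^jX^i=(-1)^{ij}X^iZ^j$, the operators $W_{ij}$ factorize:
\begin{equation}\label{kick}
W_{ij}=\sqrt{p_iq_j}\;X^iZ^j\otimes Z^{ij}.
\end{equation}
This is the commutation test of Ref.~\cite{discrimination}, applied to the errors. The order qubit turns to $\ket-$ when $i=j=1$ and otherwise stays in $\ket+$. The outcome $\ket-$ therefore has probability $pq$ and identifies the error as $XZ$, which the receiver undoes. This proves (i).

For $p=q=1/2$, both channels have zero capacity and the success probability is $1/4$. Qubit dephasing in any other two bases reduces to the present case if a change of basis is allowed before and after each channel.

{\em Exceeding the bottleneck.} Send half of a maximally entangled pair, so that $\rho=I/2$. By Eq.~(\ref{kick}), the receiver holds a maximally mixed qubit and the independent bit $ij$, with total entropy $1+H_2(pq)$. The four errors produce orthogonal Bell states, so the joint state has the entropy of the pair $(i,j)$. Hence
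\begin{equation}\label{rate}
I_c(I/2)=1+H_2(pq)-H_2(p)-H_2(q),
\end{equation}
an expression that also appears in Ref.~\cite{caleffi}.

For $p=q$, this exceeds $1-H_2(p)$ exactly when $H_2(p^2)>H_2(p)$. Since $H_2(x)$ is a strictly increasing function of $x(1-x)$, the condition is $p^2(1-p^2)>p(1-p)$, that is,
\[
p<1\quad\text{and}\quad p(1+p)>1.
\]
This proves the ``if'' part of (iii). In this range, $\map S$ has larger capacity than every sequential composition containing $\map E$ or $\map F$, whatever channels are inserted along the way. The ``only if'' part will follow from (ii), because $1-H_2(p)\ge0$.

{\em Optimization over the inputs.} It remains to prove (ii). For $p=q\in\{0,1\}$ the channel is an isometry, so $I_c(\rho)=H(\rho)$ and the claim holds. Let $0<p=q<1$, and put
\[
a=(1-p)^2,\qquad b=p(1-p),\qquad c=p^2,
\]
so that $a+2b+c=1$. Fix a unit vector $\mathbf n$. For $0\le r\le1$, let $\rho_r$ be the state with Bloch vector $r\mathbf n$, and let $J(r)=(\ln2)\,I_c(\rho_r)$. We know $J(0)$ from Eq.~(\ref{rate}), and $J(1)=0$. It therefore suffices to show
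\begin{equation}\label{goal}
J(r)\le\max\{0,J(0)\}\qquad(0<r<1).
\end{equation}

The following lemma computes entropies from determinants. Write $h(A)=-\Tr[A\ln A]$.

\begin{lemma}\label{det}
Let $A_0,A_r$ be positive semidefinite matrices of equal size and trace, where $r\in[0,1]$. Suppose that
\[
\frac{\det(t+A_r)}{\det(t+A_0)}=1-r^2f(t)^2\qquad(t>0)
\]
for a continuous $f$ with $0\le f<1$. If $\ell(x)$ is the length of the set $\{t>0:f(t)>x\}$, then
\[
h(A_0)-h(A_r)=\int_0^1\frac{r^2}{1-r^2x^2}\;2x\,\ell(x)\,dx .
\]
\end{lemma}

{\bf Proof.} For $\lambda\ge0$ and $T\to\infty$,
\[
\int_0^T\ln(1+\lambda/t)\,dt=-\lambda\ln\lambda+\lambda(1+\ln T)+o(1).
\]
Sum over the eigenvalues of each matrix and subtract. The trace terms cancel, leaving
\begin{align*}
h(A_0)-h(A_r)&=-\int_0^\infty\ln\big(1-r^2f(t)^2\big)\,dt\\
&=\int_0^\infty\!\!\int_0^{f(t)}\frac{2r^2x}{1-r^2x^2}\,dx\,dt .
\end{align*}
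The integrand is nonnegative, so we may integrate over $t$ first. \qed

\medskip
By Eq.~(\ref{kick}), the output $\map S(\rho_r)$ has two blocks, $cY\rho_rY$ and $a\rho_r+bX\rho_rX+bZ\rho_rZ$. Their eigenvalues are $c(1\pm r)/2$ and $(1-c\pm rL)/2$, where
\begin{equation}\label{L}
L=|a\mathbf n+b\mathbf n'+b\mathbf n''|\le1-c
\end{equation}
and $\mathbf n',\mathbf n''$ are the rotations of $\mathbf n$ by $\pi$ about the $x$ and $z$ axes. Lemma~\ref{det} applies to these blocks with $f(t)=c/(2t+c)$ and $f(t)=L/(2t+1-c)$. The corresponding values of $2x\ell(x)$ are
\[
c(1-x)\qquad\text{and}\qquad\max\{0,\,L-(1-c)x\}.
\]

The Gram matrix consists of the constant $1\times1$ block $c$ and the block of the errors $I,X,Z$,
\[
G_r=\begin{pmatrix}
a& r\sqrt{ab}\,n_x& r\sqrt{ab}\,n_z\\
r\sqrt{ab}\,n_x& b&-\mathrm i\,rb\,n_y\\
r\sqrt{ab}\,n_z&\mathrm i\,rb\,n_y& b
\end{pmatrix}.
\]
In $\det(t+G_r)$ the two terms of order $r^3$ cancel. So Lemma~\ref{det} applies again, with $f=g\ge0$ given by
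\begin{equation}\label{g}
g(t)^2=(1-n_y^2)\,\frac{ab}{(t+a)(t+b)}+n_y^2\,\frac{b^2}{(t+b)^2}.
\end{equation}
The function $g$ decreases strictly from $1$ to $0$. For $0<x<1$, its length $\ell(x)$ is thus the unique solution $t(x)$ of $g(t)=x$.

Adding the two output blocks and subtracting the Gram block, we obtain
\begin{align}
J(0)-J(r)&=\int_0^1\frac{r^2}{1-r^2x^2}\,\Delta(x)\,dx,\label{diff}\\
\Delta(x)&=\max\{c(1-x),\,c+L-x\}-2x\,t(x).\label{Delta}
\end{align}
The integral converges absolutely, also at $r=1$, because each of its three parts is finite by the lemma. Since $J(1)=0$, subtracting Eq.~(\ref{diff}) from its instance $r=1$ gives
\begin{equation}\label{J}
J(r)=\int_0^1\kappa_r(x)\,\frac{\Delta(x)}{1-x^2}\,dx,\quad
\kappa_r(x)=\frac{1-r^2}{1-r^2x^2}.
\end{equation}
Note that $\kappa_0=1$, and that for $0<r<1$ the weight $\kappa_r$ is increasing on $[0,1]$, with values in $(0,1]$.

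\medskip
{\bf Case $p\le3/5$.} We show that $\Delta$ changes sign at most once. With $x=g(t)$, Eq.~(\ref{Delta}) reads
\begin{equation}\label{entries}
\Delta=\max\{c-(2t+c)g(t),\;c+L-(2t+1)g(t)\}.
\end{equation}
By Eq.~(\ref{g}), $g^2$ is a fixed convex combination of the functions $uv/[(t+u)(t+v)]$ with $(u,v)=(a,b)$ and $(b,b)$. As $c/b\le3/2$ and $c/a\le9/4$, both pairs satisfy $c/u+c/v\le4$. Both also satisfy $u+v\le1$. The inequalities between the arithmetic, geometric, and harmonic means then give
\begin{gather*}
(1+t/u)(1+t/v)\le(1+2t/c)^2,\\
\frac1{t+u}+\frac1{t+v}\ge\frac4{2t+1}.
\end{gather*}
The first line implies $(2t+c)g(t)\ge c$, so the first entry in Eq.~(\ref{entries}) is never positive. The second says that $(2t+1)^2/[(t+u)(t+v)]$ has nonpositive logarithmic derivative. Hence the second entry in Eq.~(\ref{entries}) is nondecreasing in $t$, and so nonincreasing in $x$.

There is therefore an $x_0\in[0,1]$ with $\Delta>0$ on $(0,x_0)$ and $\Delta\le0$ on $(x_0,1)$. On both intervals $\kappa_r(x)\Delta(x)\le\kappa_r(x_0)\Delta(x)$, and Eq.~(\ref{J}) yields
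\[
J(r)\le\kappa_r(x_0)\,J(0)\le\max\{0,J(0)\}.
\]

\medskip
{\bf Case $p>3/5$.} At $p=3/5$, Eq.~(\ref{rate}) gives
\[
J(0)=\frac1{25}\ln\frac{3^{12}}{2^{19}}=\frac1{25}\ln\frac{531441}{524288}>0,
\]
so there $J(0)-J(r)\ge0$ by the first case. Now increase $p$, keeping $\mathbf n$ and $r$ fixed. Then $c$ increases, while $a$ and $b$ decrease. By Eq.~(\ref{g}), $g$ decreases pointwise, and hence so does $t(x)$. By Eq.~(\ref{L}) and the triangle inequality, $L$ drops by no more than $a+2b=1-c$ does, so $c+L$ does not decrease. Thus $\Delta(x)$ in Eq.~(\ref{Delta}) does not decrease, and Eq.~(\ref{diff}) shows that $J(0)-J(r)$ stays nonnegative. (Ref.~\cite[Lemma II.2]{kf} uses an analogous monotonicity for the depolarizing channel.)

This establishes Eq.~(\ref{goal}) and completes the proof of Theorem~\ref{main}. \qed

\medskip
{\em Conclusions.} Both advantages found in Ref.~\cite{sec} come from one fact: the order qubit records whether the two flips occurred together. That record heralds a known error with probability $pq$, and adds $H_2(pq)$ to the coherent information of a maximally entangled input. For $p=q$, a single sign change shows that no input to one use of the channel beats the better of a maximally entangled state and a product state. The theorem concerns $Q^{(1)}$, and so bounds the capacity $Q(\map S)$ from below. It does not exclude higher rates from inputs entangled across many uses.

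\appendix
\section{Comparison with independent paths}

Ref.~\cite{sec} also shows that error filtration \cite{gisin} on two independent paths cannot reproduce part (i) of Theorem~\ref{main}. We include a condensed form of its argument.

Let the two paths apply independent random unitaries $U_0$ and $U_1$, each with finitely many values. Preparing and postselecting the path qubit applies the operator $A=\mu U_0+\nu U_1$ to the message, for fixed $\mu,\nu\in\mathbb C$. The ``distinct'' values in the statement of Ref.~\cite{sec} must be understood as distinct gates, that is, as non-proportional unitaries.

\begin{proposition}
Suppose that $U_0$ takes non-proportional values $V,W$ and $U_1$ takes non-proportional values $S,T$, each with positive probability, and that three of $V,W,S,T$ are linearly independent. Then for no $\mu,\nu$ and no unitary $U$ is the average of $A\rho A^\dagger$ a nonzero multiple of $U\rho U^\dagger$ for all states $\rho$.
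\end{proposition}

{\bf Proof.} Suppose otherwise. Taking $\rho$ pure shows that, for each possible value of $A$, every nonzero vector is an eigenvector of $U^\dagger A$. Hence $A\in\mathbb CU$. If $\mu=0$, then $\nu\ne0$ and $S,T\in\mathbb CU$, which is excluded. The case $\nu=0$ is symmetric. If $\mu\nu\neq0$, then the relations
\[
\mu V+\nu S,\quad\mu V+\nu T,\quad\mu W+\nu S\ \in\ \mathbb CU
\]
place $S$, $T$, and $W$ in the span of $U$ and $V$, contradicting the independence assumption. \qed

\medskip
For $0<p,q<1$, the proposition covers paths carrying $\map E$ and $\map F$, and also paths carrying independent copies of $\map E\map F$ and $\map F\map E$. It does not cover the SWITCH, whose two branches share the same pair $(i,j)$.

\end{document}
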